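# Which composite likelihoods can be incorporated in the Bayesian formula? A converse to Cox's information identity, with applications in spatial statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior distribution built on a contrast has the correct asymptotic spread when the variance of the gradient of the contrast equals its expected Hessian. Cox's partial likelihoods have this property. We prove that no other composite likelihood has it, for Gaussian or autologistic Markov fields with site-dependent parameters on an arbitrary graph. More precisely, a composite likelihood which is not a power of a partial likelihood cannot be calibrated by any learning rate, at almost every value of the site parameters. We also determine all the calibrated composite likelihoods with random weights, and all the calibrated nonlinear transformations of the pseudo-likelihood. This yields sharp bounds on the information lost by calibration. For single-site contrasts, the efficiencies attainable at independence form the Lovász theta body of the graph, so that Besag's coding method is optimal exactly on perfect graphs.

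**Key words.** Coding method; Composite likelihood; Information unbiasedness; Partial likelihood; Quasi-Bayesian estimation; Spatial models.

# 1 Introduction

When the likelihood of a spatial model is out of reach, it is commonly replaced by a composite likelihood, that is, a weighted product of marginal and conditional densities (Lindsay, 1988; Varin et al., 2011). Soubeyrand et al. (2008) studied the contrast-based (CB) posterior distribution obtained by putting such a substitute in the Bayesian formula; see also Chernozhukov and Hong (2003) and Miller (2021). Let $\Gamma$ be the variance of the gradient of the contrast and $I$ its expected Hessian. The limit variance is $I^{-1}$ for the CB–posterior and $I^{-1}\Gamma I^{-1}$ for the estimator. They agree when

$$\Gamma=I. \tag{1}$$

We then call the contrast *calibrated*. Lindsay (1982) calls this property information unbiasedness.

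Two ways of obtaining (1) are in use.

- The contrast can be corrected afterwards. One multiplies it by an estimated scalar, the learning rate, or one applies an estimated linear map to the parameter (Pauli et al., 2011; Ribatet et al., 2012; Stoehr and Friel, 2015; Arena and Marsman, 2026).
- The contrast can be built from factors with uncorrelated scores. This is the case for the partial likelihood of Cox (1975), and in particular for the coding method of Besag (1974).

In their discussion, Soubeyrand et al. state without proof that spatial dependence prevents a transformed pseudo-likelihood from being calibrated, and that coding avoids the difficulty by giving up information. This raises a general question. Composite likelihoods have exponentially many free weights, and the correlations between their factors might cancel. Which of them satisfy (1)?

To our knowledge, only sufficient conditions and particular counterexamples have been published. McAlinn and Takanashi (2026) characterize the losses whose posterior is exactly a classical posterior. That requirement is a priori much stronger than (1), which involves only two derivatives.

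We answer the question for Gaussian and autologistic fields on any graph. **A composite likelihood is calibrated if and only if it is obtained by ordering the sites, writing the chain rule, and deleting some factors** (Theorem 1). Allowing a learning rate which depends on the parameter only adds the powers of these products. The identity needs to be assumed only for the main effects, at one value of the interactions, on a set of site parameters of positive measure. The proof continues $\Gamma$ and $I$ as rational functions outside the parameter space. There, two conflicting factors create a double pole which no other term can cancel.

The same argument classifies the calibrated composite likelihoods with random weights (Theorem 2). A separate argument treats arbitrary transformations of the pseudo-likelihood (Theorem 3). It proves a precise form of the statement of Soubeyrand et al. It also shows where the statement stops: on imperfect graphs, weights of both signs can do better than any coding.

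Section 2 fixes the framework. Section 3 contains the classification and its proof. Section 4 applies it to geostatistics, to lattice Markov models and to the pseudo-likelihood.

# 2 Recall: Composite likelihoods as contrasts

## 2.1 Contrast-based posterior and calibration

Let $\ell(x,\theta)$ be a substitute for the log-likelihood whose gradient is centered. For $t$ independent copies of $X$, the contrast is $U_t(\theta)=-t^{-1}\sum_k\ell(X^{(k)},\theta)$. The CB–posterior is proportional to the prior times $\exp(-tU_t)$, and

$$I=-\mathbb E\,\nabla^2\ell(X,\theta),\qquad \Gamma=\mathbb E\,\nabla\ell(X,\theta)\nabla\ell(X,\theta)^\top .$$

Our results concern these exact matrices. Their limits for a single growing field are considered in section 4.2.

Multiplying $\ell$ by a learning rate $\omega$ turns $(I,\Gamma)$ into $(\omega I,\omega^2\Gamma)$. So a learning rate can give (1) only if $\Gamma$ and $I$ are *proportional*, by which we mean linearly dependent.

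## 2.2 Models

Let $G$ be a graph on a finite set $S$ of sites, with adjacency $i\sim j$. Write $x_{-B}=x_{S\setminus B}$, and let $\partial B$ be the set of sites outside $B$ with a neighbor in $B$. A *Markov density* is a positive density which factorizes over the cliques of $G$. We use two families of them. In both, $\beta_{ij}=\beta_{ji}$ is fixed and vanishes unless $i\sim j$.

**Autologistic model.** On $\{0,1\}^S$,

$$p(x)\propto\exp\Big(\sum_i\alpha_ix_i+\sum_{\{i,j\}}\beta_{ij}x_ix_j\Big),\qquad \beta_{ij}>0\text{ for } i\sim j .$$

The *site parameters* are $y_i=e^{\alpha_i}$.

**Gaussian model.** On $\mathbb R^S$,

$$p(x)\propto\exp\big(\alpha^\top x-\tfrac12x^\top Kx\big),\qquad K_{ii}=y_i,\quad K_{ij}=-\beta_{ij},\quad \beta_{ij}\neq0\text{ for } i\sim j,$$

with $K$ positive definite. The site parameters are the $y_i$.

Unless otherwise stated, $I$ and $\Gamma$ are the matrices for the main effects $\alpha$, and are viewed as functions of $y$. They are submatrices of the matrices for the complete parameter.

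## 2.3 Composite and partial likelihoods

A *composite log-likelihood* is a finite sum

$$\ell=\sum_j\omega_j\log p(x_{A_j}\mid x_{A_j^*}), \tag{2}$$

where $A_j$ and $A_j^*$ are disjoint subsets of $S$, $A_j^*$ may be empty, and the $\omega_j$ are real constants of any sign. Examples are the pseudo-likelihood (Besag, 1975), its block versions, pairwise likelihoods and the approximation of Vecchia (1988).

A *partial log-likelihood* is

$$\ell_0=\sum_{k\in M}\log p(x_{i_k}\mid x_{i_1},\dots,x_{i_{k-1}}), \tag{3}$$

where $i_1,\dots,i_{|S|}$ is an ordering of the sites and $M$ is any set of indices. The scores of its terms are martingale differences, so $\ell_0$ satisfies (1) in every regular model (Cox, 1975). Here *regular* means that the conditional densities have square-integrable scores and can be differentiated twice under the integral sign. Coding is the case where a stable set of sites (one containing no edge) is placed last and only its terms are kept.

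# 3 Classification of the calibrated composite likelihoods

## 3.1 Block form

Put $L_B=\log p(x_B\mid x_{-B})$, with $L_\emptyset=0$. A *block* is a nonempty connected set of sites. We have

$$\log p(x_A\mid x_{A^*})=L_{S\setminus A^*}-L_{S\setminus(A\cup A^*)} .$$

For a Markov density, $L_B$ is the sum of the $L_{B'}$ over the connected components $B'$ of $B$. So (2) can be rewritten, for all Markov densities at once, as

$$\ell=\sum_{B\text{ block}}w_BL_B. \tag{4}$$

For a block $T$, set $W_T=\sum_{B\supseteq T}w_B$. In particular,

$$W_{\{i\}}=\sum_{j:\,i\in A_j}\omega_j. \tag{5}$$

Two blocks are *nested* if one contains the other, and *separated* if their union is not connected. Otherwise they *cross*. Families without crossing pairs are known in combinatorics as tubings (Carr and Devadoss, 2006).

Let

$$u_B=\nabla_\alpha L_B=X-\mathbb E(X\mid X_{-B}),\qquad J_{BC}=\mathbb E\,u_Bu_C^\top,\qquad J_B=J_{BB}.$$

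Then

$$I=\sum_Bw_BJ_B,\qquad \Gamma=\sum_{B,C}w_Bw_CJ_{BC}.$$

We have $\mathbb E(u_B\mid X_{-B})=0$. If $B\subseteq C$, then $L_C-L_B$ is a function of $x_{-B}$. If $B$ and $C$ are separated, then $L_C$ is a function of $x_{-B}$. Hence

$$J_{BC}=J_{CB}=J_B\ \text{ if } B\subseteq C,\qquad J_{BC}=0\ \text{ if } B,C\text{ are separated}. \tag{6}$$

The same argument gives (6) for the scores of any regular model of Markov densities.

## 3.2 Fixed weights

**Theorem 1.** *In either model of section 2.2, on any graph, the following statements are equivalent for a composite log-likelihood $\ell$.*

*(i) $\Gamma$ and $I$ are proportional for every $y$ in a set of positive Lebesgue measure, with a ratio which may depend on $y$.*

*(ii) There are a constant $m$ and a partial log-likelihood $\ell_0$ such that $\ell=m\ell_0$ for every Markov density.*

*In particular, $\Gamma=I$ on a set of positive measure if and only if $\ell$ is a partial log-likelihood.*

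The proof is given in section 3.5. It shows that the factors kept in $\ell_0$ are those of the sites with $W_{\{i\}}\ne0$. With (5), this gives a criterion which covers the usual composite likelihoods.

**Corollary 1.** *Suppose that all the $\omega_j$ are positive and that every site belongs to some $A_j$. Then either $\ell$ is a multiple of the full log-likelihood, or, for almost every $y$, no learning rate calibrates it.*

The failure is already visible with two parameters. If $\Gamma$ and $I$ are not proportional, then $(a^\top\Gamma a)(b^\top Ib)-(b^\top\Gamma b)(a^\top Ia)$ is a nonzero polynomial in $(a,b)$. So, for almost every pair of covariate vectors, no learning rate calibrates the regression model $\alpha+\theta_1a+\theta_2b$ at $\theta=0$.

The sign condition in the autologistic model can be dropped if $\beta$ varies too. Indeed, $\Gamma$ and $I$ are analytic in $(\alpha,\beta)$. If they are proportional on a set of $(\alpha,\beta)$ of positive measure, then they are proportional everywhere, and Theorem 1 applies. The same holds when all edges share one interaction parameter.

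## 3.3 Random weights

Now let the $w_B$ in (4) be square-integrable random variables, independent of $X$ and drawn anew for each copy. Expectations are taken over both $w$ and $X$. Random selection of factors was proposed by Dillon and Lebanon (2010), and weights of both signs appear in Lindsay et al. (2011).

**Theorem 2.** *In either model, $\Gamma=I$ on a set of $y$ of positive measure if and only if*

$$\mathbb E\,w_Bw_C=0\ \text{ for all crossing } B,C,\qquad \mathbb E\,W_T^2=\mathbb E\,W_T\ \text{ for every block } T. \tag{7}$$

*In that case, $\Gamma=I$ in every regular model of Markov densities.*

## 3.4 Poles of the information matrices

In the autologistic model, put

$$q_{ij}=e^{\beta_{ij}},\qquad \mu(x)=\prod_iy_i^{x_i}\prod_{\{i,j\}}q_{ij}^{x_ix_j},$$

and let $Z_D(y)$ be the sum of $\mu(x)$ over the configurations which vanish outside $D$. Write $\tilde J=Z_SJ$ in this model, and $\tilde J=J$ in the Gaussian model.

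**Lemma.** *The matrices $\tilde J_B$ and $\tilde J_{BC}$ are rational functions of $y\in\mathbb R^S$.*

*(a) The functions $\tilde J_B$, where $B$ runs over the blocks, are linearly independent.*

*(b) Suppose that $B$ and $C$ cross. There are a line $\epsilon\mapsto y(\epsilon)$ in $\mathbb R^S$, linearly independent vectors $g,h$ and nonzero numbers $\rho_B,\rho_C,\rho$ such that, as $\epsilon\to0$,*

$$\epsilon\tilde J_B\to\rho_B\,gg^\top,\qquad \epsilon\tilde J_C\to\rho_C\,hh^\top,\qquad \epsilon^2\tilde J_{BC}\to\rho\,gh^\top .$$

*Along this line, $\tilde J_D=O(1)$ for every other block $D$, and $\tilde J_{DD'}=O(1/\epsilon)$ whenever $\{D,D'\}\ne\{B,C\}$.*

**Proof.**

*Step 1: the denominators.* In the Gaussian model, let $K_D^{-1}$ be the inverse of the principal submatrix $K_D$, completed with zeros. Then $u_D=K_D^{-1}(KX-\alpha)$, so

$$J_D=K_D^{-1},\qquad J_{DD'}=K_D^{-1}KK_{D'}^{-1}.$$

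The only denominator attached to $D$ is $N_D=\det K_D$.

In the autologistic model, for $i\in D$,

$$u_D(x)_i=x_i-y_i\frac{\partial}{\partial y_i}\log Z_D(\lambda y),\qquad \lambda_k=\prod_{j\notin D}q_{kj}^{x_j}\ge1,$$

where $\lambda y=(\lambda_ky_k)_{k\in D}$. Moreover

$$\tilde J_{DD'}=\sum_x\mu(x)\,u_D(x)u_{D'}(x)^\top,\qquad \tilde J_D=\sum_x\mu(x)\,u_D(x)\,x^\top. \tag{8}$$

The second formula holds because $X-u_D$ is a function of $X_{-D}$. The denominators attached to $D$ are the finitely many polynomials $Z_D(\lambda y)$. We write $N_D=Z_D(y)$. This is the denominator of $u_D(x)$ exactly when $x$ vanishes on $\partial D$.

Each denominator attached to a block $D$ has degree one in each $y_i$, $i\in D$, and involves no other variable. It is irreducible. Indeed, a factorization would split $D$ into two nonempty sets of variables, and some edge $ij$ would join them. In $Z_D$, the coefficient $q_{ij}$ of $y_iy_j$ would then be the product of the coefficients of $y_i$ and $y_j$, which is $1$. In $\det K_D$, the coefficient $-\beta_{ij}^2$ of $\prod_{k\ne i,j}y_k$ would be the product of those of $\prod_{k\ne i}y_k$ and $\prod_{k\ne j}y_k$, which is $0$. Both are impossible.

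*Step 2: one block.* Call $y_i$ *admissible* if $y_i>0$ in the autologistic model, and if $y_i>\sum_j|\beta_{ij}|$ in the Gaussian model. Fix a block $B$ and $b\in B$, and write

$$N_B=n_b\,(y_b-\zeta_b).$$

Here $n_b$ and $\zeta_b$ depend only on $(y_i)_{i\in B\setminus b}$, and $n_b>0$ when these values are admissible. Irreducibility and Gauss's lemma give the following fact.

(∗) The only denominator which vanishes identically under the substitution $y_b=\zeta_b$ is $N_B$.

So we can choose admissible values of the other variables at which no other denominator vanishes. Put $y_b=\zeta_b+\epsilon$.

In the Gaussian model, block inversion gives

$$J_B=K_{B\setminus b}^{-1}+gg^\top/\epsilon,\qquad g=e_b+K_{B\setminus b}^{-1}\beta_{\cdot b}, \tag{9}$$

where $e_b$ is the coordinate vector of $b$.

In the autologistic model, let $g_i=n_b^{-1}y_i\,\partial N_B/\partial y_i$, evaluated at $\epsilon=0$. Then $g_b=\zeta_b<0$, and

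$$\epsilon\,u_B(x)\to-g\,1\{x_{\partial B}=0\}. \tag{10}$$

With $O=S\setminus(B\cup\partial B)$, we have $\sum_{x:\,x_{\partial B}=0}\mu(x)=N_BZ_O$. Apply $y_i\,\partial/\partial y_i$ to this identity and use $N_B=0$. Then (8) gives

$$\epsilon\tilde J_B\to-n_bZ_O\,gg^\top. \tag{11}$$

In both models $g$ is supported by $B$ and $g_b\ne0$. Thus $\tilde J_B$ is unbounded while every other $\tilde J_D$ stays bounded. This proves (a).

*Step 3: a point where exactly two denominators vanish.* Let $B$ and $C$ cross. Choose in $B\cup C$ a shortest path

$$P=(b,v_1,\dots,v_r,c),\qquad r\ge0,$$

from $B\setminus C$ to $C\setminus B$. It has no chord, and its interior $P^\circ=\{v_1,\dots,v_r\}$ lies in $B\cap C$. In particular $c\in\partial B$ and $b\in\partial C$.

Substitute $y_b=\zeta_b$, the root of $N_B$, and $y_c=\zeta_c$, the root of $N_C$. Neither root involves $y_b$ or $y_c$. We claim that every denominator other than $N_B$ and $N_C$ becomes a nonzero rational function of the remaining variables.

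Let $D$ be the block of such a denominator. If $c\notin D$ or $b\notin D$, the claim follows from (∗). Suppose then that $D$ contains both $b$ and $c$.

Remove the sites $j\notin P$ by a limit. In the autologistic model, let $y_j\to0$. In the Gaussian model, let $y_j\to\infty$ and divide the denominator by $\prod_{j\in D\setminus P}y_j$. The roots $\zeta_b,\zeta_c$ converge to those of $N_{P\setminus c}$ and $N_{P\setminus b}$. The denominator converges to a product over the components $Q$ of $D\cap P$, with factors $Z_Q(\lambda y)$ or $\det K_Q$. It is enough to show that none of these factors vanishes identically.

Consider a component $Q\neq P$. It misses $b$ or $c$. It differs from $P\setminus c$ and $P\setminus b$, because $b,c\in D$. Its factor is irreducible by Step 1. So the argument for (∗), applied to $P\setminus c$ or $P\setminus b$, shows that this factor is not identically zero.

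There remains $Q=P$. In the Gaussian model, the Schur complement of $K_{P^\circ}$ in $K_P$ has zero diagonal, by the choice of the roots. Its off-diagonal entry is

$$\sigma=-\frac{\prod_{ij\text{ edge of }P}\beta_{ij}}{\det K_{P^\circ}}\ne0,$$

with $\det K_\emptyset=1$. Therefore $\det K_P=-\sigma^2\det K_{P^\circ}\neq0$.

In the autologistic model with $r=0$, both roots equal $-1$, and

$$Z_P(\lambda y)=(\lambda_b-1)(\lambda_c-1)+(q_{bc}-1)\lambda_b\lambda_c>0 .$$

For $r\ge1$, let $\mathbb E_\lambda$ refer to the autologistic model on $P^\circ$ with site parameters $\lambda y$, and let $\mathbb E_1$ be the case $\lambda\equiv1$. Put $F=q_{bv_1}^{X_{v_1}}$ and $H=q_{cv_r}^{X_{v_r}}$. The roots are $-1/\mathbb E_1F$ and $-1/\mathbb E_1H$, so

$$\frac{Z_P(\lambda y)}{Z_{P^\circ}(\lambda y)}=\frac{\lambda_b\lambda_c\operatorname{cov}_\lambda(F,H)}{\mathbb E_1F\;\mathbb E_1H}+\Big(\frac{\lambda_b\mathbb E_\lambda F}{\mathbb E_1F}-1\Big)\Big(\frac{\lambda_c\mathbb E_\lambda H}{\mathbb E_1H}-1\Big).$$

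The first term is positive. Indeed, $(X_{v_k})$ is a binary Markov chain, so $\operatorname{cov}(X_{v_1},X_{v_r})$ is the variance of $X_{v_1}$ times the product of the positive numbers

$$p(X_{v_{k+1}}=1\mid X_{v_k}=1)-p(X_{v_{k+1}}=1\mid X_{v_k}=0).$$

For the second term, recall that increasing functions are nonnegatively correlated when all interactions are nonnegative (Fortuin et al., 1971). The density of $\mathbb E_\lambda$ with respect to $\mathbb E_1$ is increasing, since $\lambda\geq1$. Hence $\mathbb E_\lambda F\ge\mathbb E_1F$ and $\mathbb E_\lambda H\ge\mathbb E_1H$, and the second term is nonnegative. The claim is proved.

*Step 4: the limits.* Choose admissible values of the remaining variables at which these finitely many rational functions are all nonzero. Put $y_b=\zeta_b+\epsilon$ and $y_c=\zeta_c+\epsilon$. Let $g$ and $h$ be the vectors of Step 2 for $(B,b)$ and $(C,c)$. They are independent, since $g_bh_c\ne0$ and $g_c=h_b=0$.

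The limits of $\epsilon\tilde J_B$ and $\epsilon\tilde J_C$ follow from (9) or (11). In (11), $Z_O>0$ because $O$ contains neither $b$ nor $c$. The bounds on the other matrices follow from Step 1, since only $N_B$ and $N_C$ vanish.

In the autologistic model, (8) and (10) give

$$\epsilon^2\tilde J_{BC}\to Z_{S\setminus(\partial B\cup\partial C)}\;gh^\top .$$

The coefficient is positive, because it involves neither $y_b$ nor $y_c$.

In the Gaussian model, (9) gives $\epsilon^2J_{BC}\to\rho\,gh^\top$ with $\rho=g^\top Kh$ at $\epsilon=0$. Since $Kg$ vanishes on $B$,

$$\rho=-\sum_{i\in B}\ \sum_{j\in C\setminus B}g_i\beta_{ij}h_j .$$

In the limit of Step 3, only the last edge of $P$ contributes and $\rho\to\sigma\ne0$. So $\rho$ is one more nonzero rational function, and the point can be chosen with $\rho\ne0$. ∎

## 3.5 Proofs of the theorems

**Proof of Theorem 1.** If (ii) holds, then $\Gamma=mI$ by Cox's identity.

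Assume (i). In the autologistic model, multiply $\Gamma$ and $I$ by $Z_S$. Proportionality means that all the expressions $\Gamma_{ij}I_{kl}-\Gamma_{kl}I_{ij}$ vanish. They are rational in $y$, so they vanish identically.

*No crossing.* Suppose that $B$ and $C$ cross and that $w_Bw_C\neq0$. Along the line of the Lemma,

$$\epsilon^2\Gamma\to w_Bw_C\rho\,(gh^\top+hg^\top),\qquad \epsilon I\to w_B\rho_B\,gg^\top+w_C\rho_C\,hh^\top .$$

These two limits must be linearly dependent. But $gg^\top$, $hh^\top$ and $gh^\top+hg^\top$ are independent. This contradiction shows that any two members of $\mathcal T=\{B:w_B\ne0\}$ are nested or separated.

*Construction of the ordering.* For $B\in\mathcal T$, let $B^-$ be the union of the maximal members of $\mathcal T$ strictly contained in $B$. These members are pairwise separated, so their terms add up to $L_{B^-}$. Therefore

$$\ell=\sum_{B\in\mathcal T}W_B\,(L_B-L_{B^-}).$$

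Define the depth of a site as the number of members of $\mathcal T$ which contain it. Order the sites by nondecreasing depth, and put $R_k=\{i_k,\dots,i_{|S|}\}$.

The sites of $B\setminus B^-$ have a common depth $d$, and $B$ is a connected component of the set of sites of depth at least $d$. So, for $i_k\in B\setminus B^-$,

$$\log p(x_{i_k}\mid x_{i_1},\dots,x_{i_{k-1}})=L_{R_k}-L_{R_{k+1}}=L_{R_k\cap B}-L_{R_{k+1}\cap B}.$$

The sum over these sites telescopes to $L_B-L_{B^-}$. They satisfy $W_{\{i_k\}}=W_B$, and sites of depth zero satisfy $W_{\{i\}}=0$. Thus

$$\ell=\sum_kW_{\{i_k\}}\log p(x_{i_k}\mid x_{i_1},\dots,x_{i_{k-1}}).$$

*Equality of the weights.* Let $\delta\to0$, with all $y_i=\delta$ in the autologistic model and all $y_i=1/\delta$ in the Gaussian model. The formulas of Step 1 give

$$\tilde J_{BC}=\delta\operatorname{diag}(1_{B\cap C})+O(\delta^2).$$

Hence $\operatorname{diag}(W_{\{i\}}^2)$ and $\operatorname{diag}(W_{\{i\}})$ are proportional. The nonzero $W_{\{i\}}$ therefore share one value $m$, which is (ii).

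Finally, if $\ell\ne0$, the same expansion shows that $I\neq0$ almost everywhere. So $\Gamma=I$ on a set of positive measure forces $m=1$. ∎

**Proof of Theorem 2.** By (6),

$$\Gamma-I=\sum_Bd_BJ_B+\sum_{\{B,C\}\text{ crossing}}\mathbb E(w_Bw_C)\,(J_{BC}+J_{CB}), \tag{12}$$

where

$$d_B=\mathbb E\Big(w_B^2+2w_B\sum_{C\supsetneq B}w_C-w_B\Big).$$

If (12) vanishes on a set of positive measure, it vanishes as a rational function. Multiply it by $\epsilon^2$, and by $Z_S$ in the autologistic model. Part (b) of the Lemma gives $\mathbb E\,w_Bw_C=0$ for each crossing pair. Part (a) then gives $d_B=0$ for all $B$.

Two blocks containing $T$ are never separated. So, once the crossing moments vanish,

$$\sum_{B\supseteq T}d_B=\mathbb E(W_T^2-W_T).$$

This system is triangular, so $d\equiv0$ is equivalent to the second half of (7). Conversely, (12) holds in every regular model of Markov densities, and (7) makes each of its coefficients zero. ∎

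**Remark (variance parameters).** Theorem 1 also holds for the centered Gaussian model, with $\Gamma$ and $I$ computed for the parameter $y$ instead of $\alpha$.

Up to a constant, the score of $L_B$ for $y_i$ is $-\frac12\{X_i^2-(X-u_B)_i^2\}$. Centered Gaussian variables satisfy $\operatorname{cov}(U^2,V^2)=2\operatorname{cov}(U,V)^2$. So, with $\Sigma=K^{-1}$ and with $\circ2$ denoting the entrywise square, $J_{BC}$ is replaced by

$$J^y_{BC}=\tfrac12\big\{\Sigma^{\circ2}-(\Sigma-J_B)^{\circ2}-(\Sigma-J_C)^{\circ2}+(\Sigma-J_B-J_C+J_{BC})^{\circ2}\big\}.$$

On the line of the Lemma, $\Sigma$ is bounded, because a block which crosses another is not a component of $G$. Hence

$$\epsilon^2J^y_{BB}\to-\tfrac12\,g^{\circ2}(g^{\circ2})^\top,\qquad \epsilon^4J^y_{BC}\to\tfrac12\rho^2\,g^{\circ2}(h^{\circ2})^\top ,$$

and similarly for $J^y_{CC}$. All other terms of $\epsilon^2I$ and $\epsilon^4\Gamma$ tend to zero. The vectors $g^{\circ2}$ and $h^{\circ2}$ are independent, so crossings are excluded as before. In the last step, $J^y_{BC}=\frac12\delta^2\operatorname{diag}(1_{B\cap C})+o(\delta^2)$.

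## 3.6 Summary: what a calibrated composite posterior is

To decide whether a composite likelihood can be used without correction, write it in the form (4). It is calibrated if and only if no two of its blocks cross and every $W_{\{i\}}$ is $0$ or $1$. No expectation has to be computed.

In that case $p_\theta(x)\exp\{\ell(x,\theta')-\ell(x,\theta)\}$ is a probability density for all $\theta,\theta'$. Indeed, it is a chain-rule product in which some factors use $\theta'$ and the others use $\theta$. The CB–posterior is then the classical posterior of a model, indexed by $\theta'$, which contains the true law.

Soubeyrand et al. suggested by analogy that a calibrated CB–posterior may be read in the Bayesian way. For composite likelihoods with fixed weights, Theorem 1 justifies this reading at every sample size.

# 4 Applications in spatial statistics

## 4.1 Gaussian geostatistics

Variogram estimation often uses densities of increments or of other linear combinations of the data (Curriero and Lele, 1999; Stein et al., 2004). These are not of the form (2), but the conclusion is the same.

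**Proposition.** *Let $X$ be Gaussian with unrestricted precision matrix $K$. Let $\ell$ be a finite real combination of marginal and conditional log-densities of linear statistics of $X$. Suppose that $\Gamma$ and $I$ are proportional on a set of $K$ of positive measure, either for the parameter $\alpha$, or for the parameter $K$ with $\alpha=0$. Then, after a linear change of coordinates, $\ell$ is a multiple of a partial log-likelihood, up to a constant.*

**Proof.** For a nonzero subspace $V$, let $L_V$ be the conditional log-density of $X$ given its class modulo $V$. Then $\ell=\sum_Vw_VL_V$ up to a constant. The Gaussian formulas of section 3 hold with $J_V=M(M^\top KM)^{-1}M^\top$, where the columns of $M$ form a basis of $V$.

The denominators $N_V=\det(M^\top KM)$ are generic symmetric determinants, hence irreducible in the entries of $K$. Distinct subspaces give non-proportional denominators. To see this, take $K$ semidefinite, with kernel a line lying in only one of the two subspaces.

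Suppose that two subspaces with nonzero weights are not nested. Choose coordinates in which they are $\mathbb R^B$ and $\mathbb R^C$, and take $b\in B\setminus C$ and $c\in C\setminus B$. Solve $N_B=N_C=0$ for $K_{bb}$ and $K_{cc}$. The roots do not involve $K_{bc}$.

Let $V$ be any other nonzero subspace, possibly the whole space. If $x_b$ or $x_c$ vanishes on $V$, then $N_V$ remains nonzero, by irreducibility. Otherwise $N_V$ has degree one or two in $K_{bc}$. Its leading coefficient is a nonzero multiple of $N_{V_0}$, where $V_0=V\cap\{x_b=x_c=0\}$ and $N_{\{0\}}=1$. So it remains nonzero too.

Finally, $\rho=g^\top Kh$ is $K_{bc}$ plus terms free of $K_{bc}$. Part (b) of the Lemma therefore holds, and gives the same contradiction as in Theorem 1 or in the Remark.

The subspaces thus form a chain. In suitable coordinates, $\ell=\sum_km_k\log p(x_k\mid x_1,\dots,x_{k-1})$. Taking $K$ to be the identity matrix shows that the nonzero $m_k$ are equal. ∎

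## 4.2 The Markovian spatial model

**A single growing field.** Consider the nearest-neighbor autologistic model on $\mathbb Z^d$ with a common interaction $\beta>0$. For $d=2$ and a constant main effect, this is the model of Soubeyrand et al.

Let $(w_B)$ be periodic weights on blocks of bounded diameter. For each multiple $n$ of the period, let $\alpha$ range over the $n$-periodic main effects, and take an $n$-periodic Gibbs measure for each $\alpha$. Let $I$ and $\Gamma$ now be the limits per site, along growing cubes $\Lambda$, of the matrices of $\sum_{B\subset\Lambda}w_BL_B$.

**Corollary 2.** *If these limits are proportional for all $n$ and $\alpha$, then no two blocks with nonzero weights cross. In particular, no nonzero translation-invariant choice of weights is calibrated in all these models, whatever the learning rates.*

**Proof.** By (6), both limits are finite sums of expectations of bounded local functions. Let $\alpha_j\to-\infty$ at the sites with a coordinate divisible by $n$. These sites become zero, and the cubes between them become independent copies of the model on $\Lambda_0=\{1,\dots,n-1\}^d$.

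The submatrices indexed by $\Lambda_0$ converge to $n^{-d}$ times those of $\sum_Bw_BL_{B\cap\Lambda_0}$. So Theorem 1 applies to this composite log-likelihood. In its block form, every $B$ with $B\cup\partial B\subset\Lambda_0$ keeps its weight. By periodicity, any pair of blocks can be placed in this position when $n$ is large, so no pair crosses. The last assertion follows because a block crosses its translate by one step. ∎

**The cost of calibration.** Take the $n\times n$ grid and allow only blocks which meet at most $r$ columns. Such blocks can be handled by transfer matrices of size $2^r$.

At $\beta=0$ we have $I=\operatorname{diag}(\mathbb EW_{\{i\}}\operatorname{var}X_i)$. So the efficiency of a calibrated contrast for a common main effect, at independence, is $n^{-2}\sum_i\mathbb EW_{\{i\}}$.

**Corollary 3.** *Among such contrasts with fixed or random weights satisfying (7), the largest efficiency is exactly $1-\lfloor n/(r+1)\rfloor/n$.*

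**Proof.** Put $Y_T=1-W_T$, so that $\mathbb EY_T^2=1-\mathbb EW_T$. Let $T$, $T'$ and $U=T\cup T'$ be blocks. Every block containing $T$ but not $T'$ crosses every block containing $T'$ but not $T$. So (7) gives $\mathbb E(Y_U-Y_T)(Y_U-Y_{T'})=0$, that is,

$$\mathbb EY_T^2+\mathbb EY_{T'}^2-\mathbb EY_U^2=\mathbb E(Y_T+Y_{T'}-Y_U)^2\ge0 .$$

If $T$ is a horizontal segment of $r+1$ sites, then $Y_T=1$. Iterating the inequality gives $\sum_{i\in T}(1-\mathbb EW_{\{i\}})\ge1$. Each row contains $\lfloor n/(r+1)\rfloor$ disjoint segments, and the other sites contribute nonnegative terms. This proves the bound. It is attained by conditioning on every $(r+1)$-th column. ∎

## 4.3 Transformed pseudo-likelihoods

We now allow nonlinear and data-dependent modifications. A *transformed pseudo-likelihood* on $\{0,1\}^S$ is a function

$$\ell(x,p)=\Phi\big(x,\;(p(x_i\mid x_{-i}))_{i\in S}\big)$$

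which is $C^2$ in $p$ and whose gradient is centered in every smooth family of positive laws. The class includes the pseudo-likelihood and ratio matching (Hyvärinen, 2007). It is *randomized* if $\Phi$ is drawn from a finite list of such functions, independently of $X$.

Let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of stable sets. The theta body $\mathrm{TH}(G)$ is the set of $e\in\mathbb R^S$ for which some matrix $M$ satisfies

$$M_{ii}=e_i,\qquad M_{ij}=0\ \text{ for } i\sim j,\qquad M-ee^\top\text{ positive semidefinite}$$

(Lovász and Schrijver, 1991). It is convex and contains $\mathrm{STAB}(G)$, with equality if and only if $G$ is perfect (Grötschel et al., 1986). Write $\nabla_if=f|_{x_i=1}-f|_{x_i=0}$.

**Theorem 3.** *Require $\Gamma=I$ for the complete parameter $(\alpha,\beta)$ of the autologistic model on $G$, at all its real values.*

*(a) The nonrandomized solutions are exactly, up to a function of $x$ alone,*

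$$\ell=\sum_iw_i(x_{-i})\log p(x_i\mid x_{-i}),$$

*where $w_i\in\{0,1\}$, $w_iw_j=0$ for $i\sim j$, and $(\nabla_jw_i)(\nabla_iw_j)=0$ for distinct nonadjacent $i,j$. They are codings whose stable set may depend on the data.*

*(b) At $\beta=0$ and any $\alpha$, the efficiency vectors $(I_{\alpha_i\alpha_i}/\operatorname{var}X_i)_{i\in S}$ of the randomized solutions form exactly $\mathrm{TH}(G)$. Random choices among the codings of (a) give exactly $\mathrm{STAB}(G)$.*

**Proof.** *Form of the score.* This step follows Dawid et al. (2012). Extend $\ell_x=\ell(x,\cdot)$ to unnormalized vectors $(p_x)$ by homogeneity of degree zero. Centering says that $\ell_x=\partial\phi/\partial p_x$, where $\phi=\sum_xp_x\ell_x$. So the matrix $(\partial\ell_x/\partial p_{x'})$ is symmetric.

Let $x^i$ be $x$ with site $i$ flipped. The only variables on which both $\ell_x$ and $\ell_{x^i}$ can depend are $p_x$ and $p_{x^i}$. Hence

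$$w_i=-(p_x+p_{x^i})\,\partial\ell_x/\partial p_{x^i}$$

is a function of $x_{-i}$ and of $\pi_i=p(X_i=1\mid x_{-i})$ only, and it is continuous in $\pi_i$.

Put $D_if=f-\mathbb E(f\mid X_{-i})$. By Euler's identity, the score in the direction $p\mapsto pe^{\epsilon f}$ is $\sum_iw_iD_if$. Differentiating the centering identity gives $I(f,f)=\sum_i\mathbb E\,w_i(D_if)^2$. So

$$(\Gamma-I)(f,f)=\mathbb E\Big\{\sum_i(w_i^2-w_i)(D_if)^2+\sum_{i\ne j}w_iw_j\,D_if\,D_jf\Big\}. \tag{13}$$

*Localization.* Let $f$ be an affine combination of the sufficient statistics which depends only on $x_T$. Given $X_{-T}$, the conditional expectation of the braces does not involve the $y_j$ with $j\notin T$. After multiplication by $Z_S$, (13) is a polynomial in these variables, with one monomial for each value of $x_{-T}$. So each conditional expectation vanishes.

Let a bar denote averaging over the randomization only. Taking $f=x_i$ gives $\overline{w_i^2}=\overline{w_i}$ for all $x_{-i}$ and $\pi_i$. For $i\sim j$, take $f$ to be the indicator of one value of $(x_i,x_j)$. Then $D_if\,D_jf$ is nonzero exactly at that value. Hence $\overline{w_iw_j}=0$ at every $x$.

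*Part (a).* Without randomization, $w_i\in\{0,1\}$, so by continuity $w_i$ does not depend on $\pi_i$. Integrating the score gives the stated form of $\ell$.

Only distinct nonadjacent pairs remain in (13). For such a pair, $X_i$ and $X_j$ are independent given the other sites. Also $D_if=(X_i-\pi_i)\nabla_if$, where $\nabla_if$ depends only on the neighbors of $i$. The conditional expectation of the corresponding term is therefore

$$\pi_i(1-\pi_i)\,\pi_j(1-\pi_j)\,(\nabla_if)(\nabla_jf)(\nabla_jw_i)(\nabla_iw_j).$$

So the last condition in (a) is sufficient. Localization with $f=x_i+x_j$ shows that it is necessary.

*Part (b).* The matrix $M_{ij}=\overline{w_iw_j}$ shows that $\overline w(x)\in\mathrm{TH}(G)$ for every $x$. At $\beta=0$ the efficiency vector is $\mathbb E\,\overline w(X)$, which lies in $\mathrm{TH}(G)$ by convexity. For codings it lies in $\mathrm{STAB}(G)$, and random stable sets give all of that polytope.

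Conversely, let $e\in\mathrm{TH}(G)$, with matrix $M$. Take $w=e+(M-ee^\top)^{1/2}\xi$, where $\xi$ is a vector of independent random signs. The contrast $\sum_iw_iL_{\{i\}}$ satisfies (7) and has efficiency vector $e$. ∎

**An improvement on coding with fixed weights.** Consider a homogeneous model on the cycle $\mathbb Z/5n\mathbb Z$, $n\ge2$, with neighbors at lags $1$ and $4$. Five consecutive sites form a pentagon, so a fixed coding set contains at most $2/5$ of the sites. Take instead

$$w_i=\frac{1+\gamma\cos(4\pi i/5)}{\sqrt5},\qquad\gamma^2=2(\sqrt5-1).$$

The averages of $w_i$ and $w_i^2$ both equal $1/\sqrt5$. Since $\cos(4\pi/5)=-(\sqrt5+1)/4$, the averages of $w_iw_{i+1}$ and $w_iw_{i+4}$ vanish. So a uniformly random shift of $w$ satisfies (7).

In a homogeneous model, a shift changes neither $\Gamma$ nor $I$. The fixed weights are therefore calibrated at every value of the homogeneous parameters. Their information is at least $\sqrt5/2$ times that of any fixed coding set.

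**No improvement on the square lattice.** Consider the two-parameter model of Soubeyrand et al. on a torus of even side at least $4$, with fixed weights $w_i$. At independence, let $\pi_0=\mathbb EX_i$ and take the direction $\sum_{i\sim j}(x_i-\pi_0)(x_j-\pi_0)$. Calibration requires

$$\sum_{i\sim j}(w_i+w_j)^2=\sum_{i\sim j}(w_i+w_j).$$

By Jensen's inequality, the mean weight is at most $1/2$. By homogeneity, $I$ is the mean weight times the matrix $I$ of the pseudo-likelihood. So checkerboard coding is optimal, at every parameter value, among the weighted pseudo-likelihoods which are calibrated throughout this model.

# 5 Discussion

For composite likelihoods of Gaussian and autologistic fields, the identity $\Gamma=I$ never results from a cancellation between correlated factors. It holds only for sub-products of the chain rule. A composite likelihood with positive weights which scores every site therefore needs a correction that is not scalar, unless it is a power of the full likelihood. This supports the curvature adjustments of Ribatet et al. (2012) and Stoehr and Friel (2015).

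Two hypotheses of Theorem 1 cannot simply be removed.

- *The site parameters must be free.* The example with lags $1$ and $4$ has crossing blocks, yet it is calibrated in the homogeneous model.
- *The weights must not depend on the data.* For three independent binary sites, $x_2\log p(x_1)+x_3\log p(x_2)+x_1\log p(x_3)$ is calibrated by Theorem 3(a). But the product of its three scores has mean $\prod_i\operatorname{var}X_i\ne0$. So the third Bartlett identity fails, and this is not a partial likelihood.

Three questions are not settled here. We have not bounded the distance between $\Gamma$ and $I$ at a given parameter value; it may be small under weak dependence. We have not treated every fixed autologistic interaction with negative entries. Nor have we classified the calibrated block contrasts of a homogeneous model with few parameters.
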